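\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\HH}{\mathcal H}
\newcommand{\Rad}{\mathcal R_n(\mathcal G)}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\wh}{\widehat}

\title{A Short Proof of the Generalization Bound for\\ Regularized Learning under Label Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the generalization bound of Azizzadenesheli, Liu, Yang and Anandkumar for Regularized Learning under Label Shifts (RLLS). Their analysis combines four concentration inequalities with an oracle inequality. Ours rests on one lemma, proved by induction on the sample size, which controls both the importance weights and the classifier. When the largest importance weight $B$ is at least $2$, we obtain the bound with its published constants. When $B<2$, we show that one published constant is too small, and we prove the bound with the best possible replacement, which is larger by a factor of at most $\sqrt2$.
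\end{abstract}

\section{Introduction}

A classifier is often used on a population whose class frequencies differ from those of its training data. A disease, for instance, may become more common while its symptoms stay the same. The \emph{label shift} model describes this situation: a source distribution $P$ and a target distribution $Q$ share the law of the input given the label. The learner sees labeled source data and unlabeled target data.

\citet{rlls} introduced RLLS, which estimates the ratios of the class frequencies and then minimizes a reweighted source loss. Their main result, Theorem~1 of their paper, bounds the excess target risk of this procedure at every sample size. Its proof uses a different tool for each source of error (Table~\ref{tab}). The longest part bounds the conditional variances of a Doob martingale, with separate cases for the sign of each increment. This raises two questions. How much of that machinery is needed? And are the stated constants correct, given that the original error decomposition contains each error term twice?

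We make three contributions. First, we treat all the random errors at once. Each is the supremum of an empirical process whose functions are dominated by a function of mean one, namely the importance weight or the constant $1$. A short induction reduces the concentration of any such supremum to that of one real random variable. Second, we compare the learned classifier directly with the best one, so that each error is paid once and only upper tails are needed. Third, we settle the leading constant of the sub-Gaussian term: the published statement is true when the largest weight $B$ is at least $2$, and it has counterexamples for every $B\in[1,2)$.

The complete proof of the bound is in Appendices~\ref{pf:weights}--\ref{pf:main}. It quotes no probabilistic result beyond the inequalities of Markov and Jensen.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Step & \citet{rlls} & This paper\\
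\midrule
Confusion matrix & matrix Bernstein inequality, dilation & Lemma~\ref{lem:env}\\
Label frequencies & multinomial concentration & Lemma~\ref{lem:env}\\
Risk, sub-Gaussian term & McDiarmid's inequality & Lemma~\ref{lem:env}\\
Risk, Bernstein term & conditional variances, Freedman's inequality & Lemma~\ref{lem:env}\\
Penalized estimator & quoted oracle inequality & triangle inequality\\
\bottomrule
\end{tabular}
\caption{The tools used in the two proofs.}\label{tab}
\end{table}

\section{Regularized learning under label shifts}

Let $p$ and $q$ be the source and target label distributions on $[k]$, with all $p(i)>0$. The importance weights are $w(i)=q(i)/p(i)$, and the shift is $\theta=w-\mathbf 1$. We have $\E_Pw(Y)=1$, and we write
\[
B=d_\infty(q\|p)=\max_i w(i),\qquad d=d(q\|p)=\sum_i\frac{q(i)^2}{p(i)}=\E_Pw(Y)^2 .
\]
For a loss $\ell$ with values in $[0,1]$, the target risk of a hypothesis $h$ is
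\[
\Loss(h)=\E_Q\,\ell(Y,h(X))=Pg_h,\qquad g_h(x,y)=w(y)\,\ell(y,h(x)),
\]
where $Pf$ denotes the mean of $f$ under $P$. Let $h^*$ minimize $\Loss$ over a class $\HH$.

Of the $n_p$ i.i.d.\ source samples, $m=(1-\beta)n_p$ are used to estimate $w$, together with $n_q$ i.i.d.\ target inputs. The other $n=\beta n_p$ samples, with empirical measure $P_n$, are used to train the classifier. As usual, we assume that minimizers over $\HH$ exist and that suprema are measurable. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. We fix $0<\delta<1/2$, since the theorem is vacuous for larger $\delta$, and put
\[
t=\log(2/\delta).
\]

\subsection{Estimating the importance weights}

Fix a black box classifier $h_0$, independent of the samples. Its confusion matrix has entries $C_{ij}=P(h_0(X)=i,\,Y=j)$ and smallest singular value $\smin>0$. Let $p_0=C\mathbf 1$ and $q_0$ be the laws of $h_0(X)$ under $P$ and $Q$. Conditioning on the label gives $q_0=Cw$, so that
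\[
b:=q_0-p_0=C\theta .
\]
Let $\wh C,\wh p_0,\wh q_0$ be the corresponding empirical frequencies, and let $\wh b=\wh q_0-\wh p_0$. The RLLS estimate $\wh\theta$ is a minimizer over $\mathbb R^k$ of
\[
J(v)=\|\wh Cv-\wh b\|+\Delta\|v\| .
\]
We allow any penalty $\Delta>0$. The original analysis takes a high-probability bound on $\|\wh C-C\|$, for which it supplies the value
\[
\Delta_C=\frac{2\log(2k/\delta)}{3m}+\sqrt{\frac{2\log(2k/\delta)}{m}} .
\]

\begin{lemma}[Weight estimation]\label{lem:weights}
Let $\eta_N=(1+\sqrt{2t})/\sqrt N$. With probability at least $1-3\delta/2$,
\begin{equation}\label{eq:eps}
\|\wh\theta-\theta\|\le\epsilon_\theta:=\frac{\max\{1,\eta_m/\Delta\}}{\smin}\Big(\min\{1,\Delta+\eta_m\}\,\|\theta\|+2\eta_m+2\eta_{n_q}\Big).
\end{equation}
For $\Delta=\Delta_C$,
\begin{equation}\label{eq:eps10}
\epsilon_\theta\le\frac{10}{\smin}\left(\|\theta\|\sqrt{\frac{\log(2k/\delta)}{m}}+\sqrt{\frac{\log(2/\delta)}{m}}+\sqrt{\frac{\log(2/\delta)}{n_q}}\right).
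\end{equation}
\end{lemma}

The proof is in Appendix~\ref{pf:weights}. Since $\delta<1/2$, the factors $2$ inside the logarithms at most double them. Thus \eqref{eq:eps10} is the error term of \citet{rlls}, with an explicit constant in place of their $\mathcal O(\cdot)$. Rescaling $\Delta_C$ by a fixed factor, as their experiments do, changes only that constant.

\subsection{Generalization bound}

For $\lambda\in[0,1]$, RLLS sets $\wh w=\mathbf 1+\lambda\wh\theta$ and returns a minimizer $\wh h$ of $P_n[\wh w(Y)\ell(Y,h(X))]$ over $\HH$. With independent uniform signs $\xi_i$, the Rademacher complexity of $\mathcal G=\{g_h:h\in\HH\}$ is
\[
\Rad=\E\sup_{h\in\HH}\frac1n\sum_{i=1}^n\xi_i\,g_h(X_i,Y_i).
\]

\begin{theorem}[Generalization bound]\label{thm:main}
Let $\kappa=\max\{B,\sqrt{2B}\}$. With probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\Loss(\wh h)-\Loss(h^*)\le 2\Rad+\min\left\{\kappa\sqrt{\frac tn},\ \frac{Bt}{3n}+\sqrt{\frac{2dt}{n}}\right\}+(1-\lambda)\|\theta\|+\lambda\epsilon_\theta .
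\end{equation}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The published statement is \eqref{eq:main} with $B$ in place of $\kappa$ and with the larger term $2Bt/n$ in place of $Bt/(3n)$. For $B\ge2$ we have $\kappa=B$, so Theorem~\ref{thm:main} contains it.

For $B<2$ the extra amount $(\kappa-B)\sqrt{t/n}$ is less than $\sqrt{t/n}$. If $\lambda\ge\smin\sqrt{m/n}$, the unspecified constant in the published $\lambda\epsilon_\theta$ absorbs it, and the published statement again follows. The next section shows that in general the extra amount cannot be removed.

In the original proof, adding up the bounds on the individual terms gives twice the published right-hand side. Since $\kappa\le\sqrt2B$, Theorem~\ref{thm:main} implies that bound in every case.

\section{A two-class example}

The constant $\kappa$ is forced by the problem of choosing between two hypotheses of nearly equal risk.

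\begin{proposition}[Optimality of $\kappa$ for $B<2$]\label{prop}
Let $1\le B<2$, $0<c<\sqrt{2B}$ and $A>0$. There are a two-class label shift problem with largest weight $B$, and parameters $\delta,\lambda,n,m,n_q$, for which RLLS with $\Delta=\Delta_C$ satisfies
\[
\Loss(\wh h)-\Loss(h^*)>2\Rad+c\sqrt{t/n}+(1-\lambda)\|\theta\|+A\lambda\bar\epsilon_\theta
\]
with probability greater than $2\delta$. Here $\bar\epsilon_\theta$ is the right-hand side of \eqref{eq:eps10}.
\end{proposition}

The proof is in Appendix~\ref{pf:prop} and is not needed for Theorem~\ref{thm:main}. Taking $c=B$ contradicts the published statement, whatever constant its $\mathcal O(\cdot)$ hides. In the simplest case, $B=1$ and $\lambda=0$, there is no shift and RLLS is ordinary empirical risk minimization.

\section{Related Work}

Confusion-matrix estimates of the weights were analyzed by \citet{lipton}, and \citet{cortes} bounded the risk of importance weighting in terms of R\'enyi divergences. The algorithm and the theorem studied here are due to \citet{rlls}. \citet{aziz20} extends them to general label spaces and takes the generalization step from the original theorem and its martingale lemma. \citet{garg} analyze likelihood-based weights and also refer to the original theorem for generalization. We know of no other proof of it.

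The deterministic part of Lemma~\ref{lem:weights} is essentially the consistent case of Lemma~3.2 of \citet{pires}. We reprove it, adding a comparison with $v=0$ to cover very small samples. Those authors also suggest controlling the matrix error through its Frobenius norm, and \citet{aziz20} does the analogous thing for operators.

The idea behind the induction in Lemma~\ref{lem:env}, comparing a supremum with the one that omits a summand, goes back to \citet{yurinskii}. The Bernstein half of that lemma is classical in substance: see \citet{pinelis} for norms of sums, and \citet{mcdiarmid} and \citet{ying} for general functions of independent variables. Ying's note, which \citet{rlls} acknowledge, also gives an elementary treatment. The sub-Gaussian half adapts the convexity argument of \citet{hoeffding} from two points to three. The optimal variance proxies of three-point laws were determined by \citet{atouani}, whose calculations include the second-derivative identity used below.

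Symmetrization \citep{bartlett}, the use of excess losses, and lower bounds from a slightly biased coin \citep[Chapter~5]{anthony} are standard. What we add is the reduction of the whole RLLS analysis to one lemma, and the constant $\kappa$. The latter uses $\E_Pw(Y)=1$: the bounded differences inequality applied to the same supremum gives only $\sqrt2B$, which misses the published constant for every $B$.

\section{Discussion}

The RLLS guarantee follows from two deterministic comparisons and four applications of one tail bound. The four events are combined by a union bound, so they need not be independent. Theorem~\ref{thm:main} therefore also holds with $m=n=n_p$ when the whole source sample is used for both stages. The choice $\Delta=\eta_m$ in \eqref{eq:eps} removes the $\log k$ from \eqref{eq:eps10}.

We have treated exact label shift only, and we do not revisit the second theorem of \citet{rlls}, which concerns deviations from it. Our optimality claim concerns $\kappa$ for $B<2$ and not the other constants.

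\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{pf:weights}

The following lemma, proved in Appendix~\ref{pf:env}, is the only concentration result we use. In it, $B$ and $d$ refer to a general function $a$, which will be either $1$ or $w$.

\begin{lemma}[Concentration under an envelope]\label{lem:env}
Let $Z_1,\dots,Z_N$ be i.i.d.\ with any law $P$ and empirical measure $P_N$. Let $0\le a\le B$ satisfy $Pa=1$ and $Pa^2=d$, and put $\kappa=\max\{B,\sqrt{2B}\}$. Let $S=\sup_f(P-P_N)f$, where $f$ ranges over a class of functions with $|f|\le a$. Then, with probability at least $1-e^{-t}$,
\[
S\le\E S+\min\left\{\kappa\sqrt{\frac tN},\ \frac{Bt}{3N}+\sqrt{\frac{2dt}{N}}\right\}.
\]
\end{lemma}

\paragraph{Three histograms.}
Let $\wh\pi$ be the histogram of $N$ draws from a law $\pi$ on a finite set. Then $\E\|\wh\pi-\pi\|^2=\sum_i\pi_i(1-\pi_i)/N\le1/N$. Moreover $\|\wh\pi-\pi\|=\sup_{\|f\|\le1}\langle\pi-\wh\pi,f\rangle$, and each such $f$ has entries in $[-1,1]$. Lemma~\ref{lem:env} with $a=1$ gives $\|\wh\pi-\pi\|\le\eta_N$ with probability at least $1-\delta/2$.

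Each of $\wh C,\wh p_0,\wh q_0$ is a histogram, and the operator norm is at most the Frobenius norm. So with probability at least $1-3\delta/2$,
\[
\|\wh C-C\|\le\eta_m,\qquad\|\wh b-b\|\le\zeta:=\eta_m+\eta_{n_q}.
\]

\paragraph{The penalized estimator.}
Put $K=\max\{1,\eta_m/\Delta\}$. On this event, $b=C\theta$ and the triangle inequality give
\[
\smin\|\wh\theta-\theta\|\le\|C\wh\theta-b\|\le\|\wh C\wh\theta-\wh b\|+\eta_m\|\wh\theta\|+\zeta\le KJ(\wh\theta)+\zeta .
\]
They also give $J(\theta)\le(\Delta+\eta_m)\|\theta\|+\zeta$ and, as $\|C\|\le1$, $J(0)\le\|\theta\|+\zeta$. Since $J(\wh\theta)\le\min\{J(\theta),J(0)\}$, this proves \eqref{eq:eps}.

For \eqref{eq:eps10}, let $x=\sqrt{\log(2k/\delta)/m}$, so that $\Delta_C=\frac23x^2+\sqrt2x$. Since $t>1$, we have $\eta_N\le\frac52\sqrt{t/N}$, and in particular $\eta_m\le\frac52x$. Hence $K\le2$ and $\min\{1,\Delta_C+\eta_m\}\le5x$, where we use the first entry if $x\ge1$ and the second otherwise. \qed

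\subsection{Proof of Lemma~\ref{lem:env}}\label{pf:env}

For $s>0$, let $\psi(s)$ be the supremum of $\log\E e^{s(U-\E U)}$ over all functions $U$ of one observation $Z\sim P$ with $|U|\le a(Z)$.

\paragraph{Reduction to one observation.}
We claim that, for every bounded family of constants $(c_f)$,
\[
M_j=\sup_f\Big(c_f-\sum_{i\le j}f(Z_i)\Big)\quad\text{satisfies}\quad\E e^{sM_j}\le e^{s\E M_j+j\psi(s)} .
\]
This is trivial for $j=0$. For $j\ge1$, we have $|M_j-M_{j-1}|\le a(Z_j)$, and $M_{j-1}$ is independent of $Z_j$. So $U=\E[M_j\mid Z_j]-\E M_{j-1}$ satisfies $|U|\le a(Z_j)$. Condition on $Z_j$ and apply the induction hypothesis to the constants $c_f-f(Z_j)$:
\[
\E e^{sM_j}\le e^{(j-1)\psi(s)}\,\E e^{s\E[M_j\mid Z_j]}=e^{s\E M_j+(j-1)\psi(s)}\,\E e^{s(U-\E U)}\le e^{s\E M_j+j\psi(s)} .
\]
This proves the claim. For $c_f=N\,Pf$ we have $M_N=NS$. By Markov's inequality, for each fixed $s>0$, with probability at least $1-e^{-t}$,
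\begin{equation}\label{eq:markov}
S-\E S\le\frac{\psi(s)}s+\frac t{Ns}.
\end{equation}
It remains to find, for each entry of the minimum, a deterministic $s$ that bounds the right-hand side by that entry. We then use the $s$ belonging to the smaller entry.

\paragraph{The Bernstein term.}
Let $|U|\le a(Z)$ and $0<s<3/B$. From $\log y\le y-1$, $\E|U|^j\le B^{j-2}d$ and $j!\ge2\cdot3^{j-2}$ for $j\ge2$,
\[
\log\E e^{s(U-\E U)}\le\E\big[e^{sU}-1-sU\big]\le\sum_{j\ge2}\frac{s^jB^{j-2}d}{j!}\le\frac{ds^2}{2(1-Bs/3)} .
\]
With $1/s=B/3+\sqrt{Nd/(2t)}$, the right-hand side of \eqref{eq:markov} is at most $Bt/(3N)+\sqrt{2dt/N}$.

\paragraph{The sub-Gaussian term.}
Put $V=U/B$, $\mu=\E V$ and $\rho=\max\{1/2,1/B\}\le1$. Then $|V|\le1$ and, because $Pa=1$, $\E|V|\le\rho$. Convexity on $[-1,0]$ and on $[0,1]$ gives $e^{sV}\le1+|V|(\cosh s-1)+V\sinh s$. Therefore
\[
0<\E e^{sV}\le\phi(s):=1-\rho+\rho\cosh s+\mu\sinh s .
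\]
Note that $\phi''=\phi-(1-\rho)$ and $(\phi'')^2-(\phi')^2=\rho^2-\mu^2$. Where $\phi\le1$, we have $(\log\phi)''\le\phi''/\phi=1-(1-\rho)/\phi\le\rho$. Where $\phi\ge1$,
\[
(\log\phi)''=\frac{1-\rho}{\phi}+\frac{2\rho-1-\mu^2}{\phi^2}\le(1-\rho)+(2\rho-1)=\rho .
\]
As $\phi(0)=1$ and $\phi'(0)=\mu$, we get $\log\phi(s)\le\mu s+\rho s^2/2$. Hence $\psi(s)\le\rho B^2s^2/2=\kappa^2s^2/4$. With $s=(2/\kappa)\sqrt{t/N}$, the right-hand side of \eqref{eq:markov} is at most $\kappa\sqrt{t/N}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $D(x,y)=\ell(y,\wh h(x))-\ell(y,h^*(x))$ and $S=\sup_{h\in\HH}(P-P_n)(g_h-g_{h^*})$. We have $|D|\le1$, and $P_n(\wh wD)\le0$ by the choice of $\wh h$. Hence
\begin{equation}\label{eq:decomp}
\Loss(\wh h)-\Loss(h^*)=P(wD)\le(P-P_n)(wD)+P_n\big((w-\wh w)D\big)\le S+\|w-\wh w\| .
\end{equation}
Since $w-\wh w=(1-\lambda)\theta+\lambda(\theta-\wh\theta)$, Lemma~\ref{lem:weights} bounds the last term by $(1-\lambda)\|\theta\|+\lambda\epsilon_\theta$, except with probability $3\delta/2$.

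Write $Z_i=(X_i,Y_i)$, and let $(Z_i')$ be an independent copy of the training sample. The term $(P-P_n)g_{h^*}$ has mean zero. By Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$,
\[
\E S=\E\sup_h(P-P_n)g_h\le\E\sup_h\frac1n\sum_{i=1}^n\xi_i\big(g_h(Z_i')-g_h(Z_i)\big)\le2\Rad .
\]
Finally, $|g_h-g_{h^*}|\le w$. So Lemma~\ref{lem:env} with $a(x,y)=w(y)$ bounds $S-\E S$ by the minimum in \eqref{eq:main}, except with probability $\delta/2$. Inserting the three bounds into \eqref{eq:decomp} proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop}}\label{pf:prop}

\paragraph{Choice of $\delta$.}
Let $\Phi$ be the standard normal distribution function, and set $\delta=\Phi(-u)/3$ for $u>0$. As $u\to\infty$ we have $t\sim u^2/2$. Since $c<\sqrt{2B}$, we can fix $u$ with
\begin{equation}\label{eq:u}
u\sqrt B>\sqrt B+c\sqrt t .
\end{equation}

\paragraph{The problem.}
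Take the labels $\pm1$ and the $0/1$ loss. If $B=1$, let $p=q=(1/2,1/2)$. If $B>1$, let $p=(1/B,1-1/B)$ and $q=(1,0)$. In both cases the largest weight is $B$ and $\E_Pw(Y)^2=B$.

Let $X=(Y,T)$, where under both $P$ and $Q$ the sign $T$ is independent of $Y$ and has mean $\gamma=u\sqrt{B/n}$, with $n>u^2B$. The black box $h_0(X)=Y$ has the invertible confusion matrix $\mathrm{diag}(p)$. Let $\HH=\{h_+,h_-\}$ with $h_\pm(X)=\pm TY$. Their losses are $(1\mp T)/2$, so $h^*=h_+$ and $h_-$ has excess risk $\gamma$. Also
\[
2\Rad=\E\Big|\frac1n\sum_{i=1}^n\xi_iw(Y_i)T_i\Big|\le\sqrt{B/n}.
\]
By \eqref{eq:u}, it follows that $\gamma>2\Rad+c\sqrt{t/n}$.

\paragraph{The wrong hypothesis is chosen too often.}
Under the true weights, the empirical risk of $h_-$ minus that of $h_+$ is $W_n=\frac1n\sum_iw(Y_i)T_i$. Its summands are bounded by $B$ and have mean $\gamma$ and variance $B-\gamma^2$. The central limit theorem for triangular arrays gives $\Pr(W_n<0)\to\Phi(-u)=3\delta$. Fix $n$ with $\Pr(W_n<0)>2\delta$.

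If $B=1$, take $\lambda=0$. Then $\wh w=w$, both weight terms vanish, and $\wh h=h_-$ whenever $W_n<0$, as required.

If $B>1$, take $\lambda=1$ and let $m,n_q\to\infty$, so that $A\bar\epsilon_\theta\to0$. Keeping the penalty $\Delta_C$, apply \eqref{eq:eps} at any fixed confidence level. The ratio $\eta_m/\Delta_C$ stays bounded, so the bound tends to zero, and hence $\wh w\to w$ in probability. Replacing $w$ by $\wh w$ changes $W_n$ by at most $\|\wh w-w\|$, and $W_n$ takes finitely many values. Thus $\Pr(\wh h=h_-)\ge\Pr(W_n<0)-o(1)$. For large $m$ and $n_q$, this probability exceeds $2\delta$ and $\gamma>2\Rad+c\sqrt{t/n}+A\bar\epsilon_\theta$. \qed

\end{document}
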